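# Semi-supervised Clustering with the Whole Spectrum of the Input Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix completion methods for semi-supervised clustering keep the top $k$ singular vectors of the data matrix, and their guarantees depend on the projection error at that $k$. We ask which $k$ makes the best use of $m$ random pairwise constraints, and show that in general no $k$ does. The attainable accuracy is governed by a number $q_*$, which solves a scalar equation involving the projection errors at all $k$. We give a polynomial-time algorithm that, without knowing these errors, recovers the similarity matrix with relative squared error $1-q_*^2+\epsilon$. This holds for every data matrix, with no incoherence assumption and no dependence on the number of objects. For two clusters, no algorithm can guarantee less than $1-4q_*^2-o(1)$, so the threshold for beating chance is exact. For weak features, the value $1-q_*^2$ itself is asymptotically optimal. The threshold can be smaller than that of the best single $k$ by an arbitrarily large factor.

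## 1. Introduction

Semi-supervised clustering partitions $n$ objects using a matrix of input patterns and a small set of must-link and cannot-link constraints. Yi et al. (2013) combined the two by completing the pairwise similarity matrix inside the span of the top $k$ singular vectors of the data. They showed that $O(\log n)$ random constraints suffice when this span is incoherent and contains the cluster membership vectors. When it does not contain them, their guarantee is stated in terms of the projection error.

This approach leaves two issues open. First, $k$ must be chosen. A small $k$ discards part of the signal, a large $k$ adds unknowns, and Yi et al. simply cap $k$ at 100. Second, a guarantee for one $k$ ignores the order of the retained singular vectors. The projection errors for $k=1,2,\dots$ form a curve, and to our knowledge nobody has asked how many constraints a given curve calls for.

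We answer this question. Consider two clusters, with each constraint correct with probability $(1+\theta)/2$. Let $\gamma_k$ be the fraction of the squared norm of the $\pm1$ label vector captured by the first $k$ singular vectors. Let $\beta_1\ge\beta_2\ge\cdots$ be the slopes of the least concave majorant of $k\mapsto\gamma_k$. The worst-case threshold for beating chance is then
$$m_*=\frac{1}{2\theta^2\sum_j\beta_j^2}.$$
We also determine the optimal correlation with the true labels within a factor of two, below and above the threshold. It is achieved by weighting the singular vectors instead of truncating them. The algorithm extends to any fixed number of equal clusters.

## 2. Related work

Earlier guarantees for matrix completion with side information mostly fix one subspace. When it contains the membership vectors of $r$ equal clusters and has coherence $\mu$, Chen (2015) obtains exact recovery from $O(\mu rk\log(\mu k)\log n)$ constraints. Yang & Ma (2026) allow noise and an inexact subspace. For fixed rank and conditioning, they need order $\mu k\log n$ observations and incur an error proportional to the misspecification. We study approximate recovery. In exchange we remove the coherence and the logarithms, allow arbitrarily large misspecification, and obtain the sharp threshold.

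Without features, sharp thresholds are known for sparse pairwise measurements (see Saade et al., 2016). Our estimator descends from the self-avoiding walks of Hopkins & Steurer (2017) and Ding et al. (2020), which are evaluated by color coding (Alon et al., 1995). Ding et al. need only second moments, as we do, but they assume independent entries and do not obtain the optimal correlation. Our products run over distinct *constraints*, much as Kong & Valiant (2017) multiply distinct samples, and are joined by an arbitrary kernel.

Monotone spectral weights were proposed by Zhu et al. (2004), using the alignment criterion of Cristianini et al. (2001). Li & Liu (2009) learn spectral kernels from constraints. Our minimax result is analogous to that of Pinsker (1980) for linear filtering. The equation for $q_*$ is the known fixed-point equation for a Gaussian spike with unequal variances in Gaussian noise (cf. Behne & Reeves, 2022). What is new is that pairwise constraints achieve it for every data matrix, and adaptively.

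## 3. Semi-supervised Clustering by Spectrally Weighted Matrix Completion

We first describe the model, and then the algorithm and its guarantees.

### 3.1. A Framework Based on the Projection Error Curve

Let $X$ have one row per object and left singular vectors $z_1,z_2,\ldots$. Let $P_k$ project onto the first $k$ of them. Let $u_1,\dots,u_r\in\{0,1\}^n$ be the membership vectors, $S=\sum_a u_au_a^\top$ the similarity matrix, and $J$ the all-ones matrix. We allow two clusters of arbitrary sizes, or $r\ge3$ clusters of equal size. In both cases
$$S=\frac1rJ+\frac nr\Pi,$$
where $\Pi$ projects onto the span of the differences $u_a-u_b$ and has rank $r-1$.

We observe $m$ independent uniform pairs $(i_t,j_t)\in[n]^2$. The answer $y_t$ is $+1$ for a must-link and $-1$ for a cannot-link, and is flipped independently with probability $(1-\theta)/2$. The noiseless case is $\theta=1$. Define
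$$s=\frac{8\theta^2m}{r^2},\qquad \operatorname{err}(\widehat S)=\frac{\mathbb E\|\widehat S-S\|_F^2}{\|S-J/r\|_F^2}.$$
The trivial estimate $J/r$ has error 1. The parameters $r$ and $\theta\in(0,1]$ are fixed and known. Asymptotic notation refers to $m\to\infty$, uniformly in $n$, $X$, the partition, and the profile defined next.

A *profile* is a sequence $0=\gamma_0=\dots=\gamma_{r-2}\le\gamma_{r-1}\le\dots\le\gamma_d\le1$. We assume

**A2** $\quad\operatorname{rank}X\ge d$, and $\|(I-P_k)\Pi\|^2\le1-\gamma_k$ for all $k\le d$.

Here $\|\cdot\|$ is the spectral norm, and the initial zeros are forced by the rank of $\Pi$. Assumption A1 of Yi et al., that the membership vectors lie in the range of $P_k$, gives $\gamma_k=1$.

Let $\beta_1\ge\dots\ge\beta_d\ge0$ be the slopes of the least concave majorant of the profile, so that $\sum_j\beta_j=\gamma_d$. Let $q_*$ be the largest nonnegative solution of
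$$q=\Psi(sq),\qquad \Psi(u)=\sum_j\beta_j\,\frac{u\beta_j}{1+u\beta_j}.\tag{1}$$
Since $\Psi(u)/u$ decreases, $q_*>0$ exactly when
$$m>m_*:=\frac{r^2}{8\theta^2\sum_j\beta_j^2}.$$
In that case Jensen's inequality gives $q_*\ge(1-m_*/m)(\sum_j\beta_j^2)^2/\sum_j\beta_j^3$.

### 3.2. Spectrally Weighted Matrix Completion

Each constraint gives a matrix
$$A_t=\frac{rn\,y_t}{4\theta}\left(e_{i_t}e_{j_t}^\top+e_{j_t}e_{i_t}^\top\right)+\frac{r-2}{2n}J.$$
Because $y_t^2=1$, every symmetric $Y$ satisfies
$$\mathbb EA_t=\Pi,\qquad \operatorname{Var}\langle A_t,Y\rangle\le\frac{2m}{s}\|Y\|_F^2.\tag{2}$$

Take a kernel $0\preceq K\preceq I$ and a target accuracy $q\in(0,1)$. Put $v=\|K\|_F^2/s$ and $\lambda_0=\max(q/2,\sqrt{v/(1-q)})$. Let $N$ be the least even integer with $(1-q/2)^{N/2}\le1/20$. Put $L=\lceil7\lambda_0^{-N}\ln m\rceil$ and $\ell=NL=O(\log m)$. Define the polynomial
$$f(x)=\sum_{h=1}^{\ell}f_hx^h=\frac1x\sum_{i\ge L\lambda_0^N/2}\binom Li x^{Ni}(1-x^N)^{L-i}.$$
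Writing $(m)_h=m(m-1)\cdots(m-h+1)$, we estimate $\Pi$ by $q^2U$, where
$$U=\sum_hf_hW_h,\qquad W_h=\frac1{(m)_h}\sum_{t_1,\dots,t_h\text{ distinct}}KA_{t_1}KA_{t_2}\cdots KA_{t_h}K.$$

**Algorithm 1** Completion with a given kernel

**Input:** the constraints, a symmetric matrix $K$, and $q\in(0,1)$.

1. Clip the eigenvalues of $K$ to $[0,1]$. If $\lambda_0>1$, return $J/r$.
2. Repeat $m^C$ times, for a sufficiently large constant $C$:
   - Color the constraints independently and uniformly with $\ell$ colors. Let $B_c$ be the sum of the $A_t$ of color $c$.
   - Set $Y_\emptyset=K$, and $Y_{\mathcal C}=\sum_{c\in\mathcal C}KB_cY_{\mathcal C\setminus\{c\}}$ for nonempty $\mathcal C\subseteq[\ell]$.
   - Compute $\widetilde U=\sum_hf_h\frac{\ell^h}{(\ell)_h(m)_h}\sum_{|\mathcal C|=h}Y_{\mathcal C}$.
3. Let $\bar U$ be the average of the $\widetilde U$. Return $J/r+(n/r)q^2\bar U$, with entries clipped to $[0,1]$.

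The guarantee requires only a bias–variance inequality for $K$.

**Theorem 1.** *Fix $q\in(0,1)$. Let $K$ be a symmetric matrix, independent of the constraints, such that*
$$\|(I-K)\Pi\|^2+\frac{\|K\|_F^2}{sq}\le1-q.\tag{3}$$
*Then Algorithm 1 uses $n^3m^{O(1)}$ arithmetic operations, and $\operatorname{err}(\widehat S)\le1-q^2+o(1)$.*

**Remark:** Let $r=2$ and $w=(u_1-u_2)/\sqrt n$. The kernel-target alignment of $K$ is $\mathrm{al}=w^\top Kw/\|K\|_F$. If $2\theta^2m\,\mathrm{al}^2>1$, then $qK/(w^\top Kw)$ satisfies (3) with equality for
$$q=\frac{(w^\top Kw)^2}{\|Kw\|^2}\left(1-\frac1{2\theta^2m\,\mathrm{al}^2}\right).$$
The alignment of any similarity matrix thus translates into an explicit number of constraints.

The kernel can also be learned. Fix $\epsilon\in(0,1/2]$, put $R=\lceil32/\epsilon^3\rceil$, and hold out $\lceil\sqrt m\rceil$ constraints. On the others, run Algorithm 1 for every multiple $q\in(0,1)$ of $\epsilon^2/4$ and every kernel
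$$K=\frac1R\sum_{i=1}^RP_{k_i},\qquad 0\le k_i\le\min(sR^2,\operatorname{rank}X).$$
Among these outputs and $J/r$, return the one that minimizes the held-out loss $\sum_t(y_t-\theta(2\widehat S_{i_tj_t}-1))^2$. This procedure does not use the profile.

**Theorem 2.** *After computing the singular vectors, this procedure uses $n^3m^{O(1)}$ operations. If $m\ge m_0(\epsilon,r,\theta)$, then for every profile for which **A2** holds,*
$$\operatorname{err}(\widehat S)\le1-q_*^2+\epsilon.$$

The next two theorems apply to all estimators, including those that know the profile and have unlimited time.

**Theorem 3.** *For every profile and every estimator, there is an instance satisfying **A2** in which the union $\mathcal U$ of two clusters satisfies*
$$\mathbb E\sum_{i,j\in\mathcal U}(\widehat S_{ij}-S_{ij})^2\ge\left(1-4q_*^2-o(1)\right)\frac{|\mathcal U|^2}4.$$
*For $r=2$, this says that $\operatorname{err}(\widehat S)\ge1-4q_*^2-o(1)$.*

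**Theorem 4.** *Let $r=2$. For every $\epsilon>0$ there is $\gamma_*>0$ with the following property. Fix $\bar\gamma\in(0,\gamma_*]$ and let $m\ge m_0(\epsilon,\theta,\bar\gamma)$. For every profile with $\gamma_d=\bar\gamma$ and every estimator, some instance satisfying **A2** has*
$$\operatorname{err}(\widehat S)\ge1-(q_*+\epsilon\bar\gamma)^2.$$

**Remark:** For $r=2$, write the minimax error as $1-q_{\rm opt}^2$. Theorems 2 and 3 give $q_*-o(1)\le q_{\rm opt}\le2q_*+o(1)$. Since $q_*$ ranges over $[0,\bar\gamma)$, Theorem 4 shows that the lower value is exact to leading order for weak features. For $r\ge3$, Theorem 3 concerns one block of $S$, and we do not claim that the overall error is optimal.

## 4. Analysis

The matrix $U$ is multilinear in the independent matrices $A_t$, so its second moment is controlled by (2) alone. This is why no coherence condition appears. We state the second moment bound first, deduce the upper bounds, and then turn to the lower bounds.

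Clipping the eigenvalues of $K$ does not increase either term of (3), so assume $0\preceq K\preceq I$. Regard $D=\Pi K\Pi$ and $G=\Pi K^2\Pi$ as operators on the range of $\Pi$, in a basis where $D=\operatorname{diag}(\lambda_1,\dots,\lambda_{r-1})$. Condition (3) gives
$$qG+vI\preceq2qD-q^2I\preceq D^2.\tag{4}$$
Hence $\lambda_c\ge q/2$. Since $G\succeq D^2$, we also have $v\le(1-q)\lambda_c^2$. So every $\lambda_c$ lies in $[\lambda_0,1]$.

Put $\tau=\lambda_0\sqrt{1-q}$ and $\tau_1=\lambda_0\sqrt{1-q/2}$, so that $\sqrt v\le\tau<\tau_1<\lambda_0$. For large $m$,
$$|f(z)|\le\frac1m\ \text{ for complex }|z|\le\tau_1,\qquad |f|\le\frac1{\tau_1}\ \text{ on }[-1,1],\qquad f(x)=\frac1x+o(1)\ \text{ on }[\lambda_0,1].\tag{5}$$
To see the first bound, note that $|z|^N\le\lambda_0^N/20$. Weighting the $i$th term by $e^{i-L\lambda_0^N/2}\ge1$ gives
$$|zf(z)|\le e^{-L\lambda_0^N/2}\left(1+(e+1)\lambda_0^N/20\right)^L\le m^{-2},$$
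and the maximum principle applies. On $[-1,1]$, the value $xf(x)$ is a binomial tail probability, which gives the second bound. Chernoff's inequality gives the third.

**Theorem 5.** *Under (2) and (3), $\mathbb E\|W_h\|_F^2\le m^{O(1)}$ for $1\le h\le\ell$, and*
$$\mathbb E\|U\|_F^2\le\sum_{c,c'}\frac{G_{cc'}^2}{(\lambda_c\lambda_{c'}-v)^2}+o(1).$$

The proof is in Appendix A.

**Proof of Theorem 1.** By independence, $\mathbb EW_h=(K\Pi)^hK$. Therefore
$$\mathbb E\langle U,\Pi\rangle=\sum_c\lambda_cf(\lambda_c)=r-1+o(1).$$
The sum in Theorem 5 equals $\|\Gamma\|_F^2$ for $\Gamma=\sum_{i\ge0}v^iD^{-i-1}GD^{-i-1}$. By (4), $G\preceq(D^2-vI)/q$, and the resulting series telescopes to give $0\preceq\Gamma\preceq I/q$. Hence
$$\mathbb E\|q^2U-\Pi\|_F^2\le(r-1)(q^2-2q^2+1)+o(1).$$

It remains to compare $\bar U$ with $U$. Write $W_h=\sum_{|T|=h}V_T$, grouping the terms by their set $T$ of indices. A set receives distinct colors with probability $(\ell)_h/\ell^h\ge e^{-\ell}$. So $\widetilde U$ multiplies each $V_T$ by a weight in $[0,e^\ell]$ with mean one, independent of the constraints. By symmetry, for $|T|=|T'|$,
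$$\mathbb E\langle V_T,V_{T'}\rangle=\mathbb E\left\|\mathbb E[V_T\mid A_t,\ t\in T\cap T']\right\|_F^2\ge0.$$
The weights therefore increase the second moment of $W_h$ by a factor of at most $e^{2\ell}$. Cauchy's estimate gives $|f_h|\le\tau_1^{-h}/m$, so $\mathbb E\|\widetilde U\|_F^2\le m^{O(1)}$. Averaging $m^C$ colorings gives $\mathbb E\|\bar U-U\|_F^2=o(1)$. Clipping the entries can only reduce the error. Each coloring costs $O(\ell2^\ell)=m^{O(1)}$ matrix products. ∎

**Proof of Theorem 2.** Write $q=q_*$. We first show that some candidate has error at most $1-q^2+\epsilon^2+o(1)$. If $q<\epsilon$, the candidate $J/r$ does. Otherwise put
$$\kappa_j=\frac{sq\beta_j}{1+sq\beta_j},\qquad K=\sum_{j\le d}\kappa_jz_jz_j^\top.$$
The sequence $a_j=2\kappa_j-\kappa_j^2$, with $a_{d+1}=0$, is nonincreasing. It has $a_k>a_{k+1}$ only where the majorant equals $\gamma_k$. For a unit vector $w$ in the range of $\Pi$, summation by parts and **A2** give
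$$\|w-Kw\|^2=1-\sum_k(a_k-a_{k+1})\|P_kw\|^2\le1-\sum_ja_j\beta_j.$$
Moreover $\kappa_j^2/(sq)=\beta_j\kappa_j(1-\kappa_j)$, and $\sum_j\beta_j\kappa_j=q$ by (1). Adding these shows that $K$ satisfies (3). Cauchy–Schwarz gives $\sum_j\beta_j\kappa_j^2\ge q^2$, so $v\le q^2(1-q)$.

Choose a grid point $q'=q-\eta$ with $\epsilon^2/4\le\eta\le\epsilon^2/2$. Then
$$\frac v{q'}-\frac vq\le\eta\,\frac{1-q}{1-q/2}\le\eta\left(1-\frac q2\right).$$
Thus (3) holds at $q'$ with slack at least $\epsilon^3/8$.

Now round each $\kappa_j$ down to a multiple of $1/R$. This raises the first term of (3) by at most $2/R\le\epsilon^3/16$, and does not raise the second. The rounded kernel is a candidate, with $k_i=\#\{j:\kappa_j\ge i/R\}\le sR^2$. For large $m$, the remaining slack absorbs the loss of the held-out constraints. Theorem 1 applies, and $q'^2\ge q^2-\epsilon^2$.

Finally, each held-out loss term lies in $[0,4]$. Its mean is a constant plus $4\theta^2\|\widehat S-S\|_F^2/n^2$. There are $m^{O(1)}$ candidates, so Hoeffding's inequality and a union bound show that the selection adds $o(1)$ to the error. ∎

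The lower bounds use two lemmas.

**Lemma 1.** *If $\eta\ge0$ and $0<x\le\Psi((1+\eta)sx)$, then $x\le q_*+\eta\gamma_d$.*

*Proof.* Let $\chi(u)=\Psi(u)/u=\sum_j\beta_j^2/(1+u\beta_j)$. Cauchy–Schwarz gives $\chi^2\le-\gamma_d\chi'$, that is, $(1/\chi)'\ge1/\gamma_d$. We have $1/\chi(sq_*)\ge s$, whereas $1/\chi(u)\le(1+\eta)s$ at $u=(1+\eta)sx$. Hence $sx\le u\le sq_*+\eta s\gamma_d$. ∎

Let $g$ be a bounded function of a hidden variable $\zeta$. Call $\operatorname{Var}\mathbb E[g\mid Y]$ the *gain* of an observation $Y$. A $\pm1$ observation has gain
$$\operatorname{Cov}(g,Y)^2/\left(1-(\mathbb EY)^2\right).\tag{6}$$

**Lemma 2.** *Let $Y_1,Y_1',\dots,Y_m,Y_m'$ be independent given $\zeta$. Suppose that, under every prior on $\zeta$, each $Y_t'$ has at least the gain of $Y_t$. Then $(Y_t')_t$ has at least the gain of $(Y_t)_t$.*

*Proof.* Replace one observation at a time, taking as prior the posterior given the other observations. ∎

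The next proof uses the information–percolation comparison of Abbe & Boix-Adserà (2020) and Polyanskiy & Wu (2020). Its flags are the classical ghost field of percolation theory.

**Proof of Theorem 3.** *The instance.* Take $n$ very large in terms of $m$ and the profile. Fix clusters $3,\dots,r$, and let $\mathcal U$ be the remaining objects. Divide $\mathcal U$ into groups of relative masses
$$\beta_1+\dots+\beta_{r-1},\ \beta_r,\ \dots,\ \beta_d,$$
omitting zeros and rounding cumulative sizes up to even integers. Divide what is left into groups of two. Let $b_a$ be the relative mass of group $a$.

Let $g_a$ be a unit vector supported on group $a$, with entries of equal magnitude, half positive and half negative. Draw independent uniform signs $\zeta_a$, and define clusters 1 and 2 by
$$u_1-u_2=\sqrt{|\mathcal U|}\sum_a\zeta_a\sqrt{b_a}\,g_a.$$
These two clusters have equal size. Let $z_1,\dots,z_{r-2}$ span the vectors in the range of $\Pi$ that are constant on $\mathcal U$. Follow them by the $g_a$ in order, and complete the system arbitrarily. A matrix $X$ with these singular vectors does not depend on $\zeta$, and **A2** holds for every $\zeta$.

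*Reduction to percolation.* Only constraints between distinct groups $a,a'$ depend on $\zeta$. Their answers have mean $\pm\theta\zeta_a\zeta_{a'}$, with a known sign. By (6), revealing $\zeta_a\zeta_{a'}$ with probability $\theta^2$ has at least the same gain. Make this replacement, using Lemma 2, and draw an edge for each revealed product. Any product $\zeta_a\zeta_{a'}$ is then known if its groups are connected, and uniform otherwise. So it suffices to show that two random objects of $\mathcal U$ are connected with probability at most $4q_*^2+o(1)$.

*The connection probability.* At a cost of $o(1)$, increase the number of constraints to a Poisson variable with mean $m+m^{2/3}$. The edge multiplicities become independent Poisson variables with means $s'b_ab_{a'}$, where $s'=(1+o(1))s$. Put $h=m^{-1/4}$, and give group $a$ an independent Poisson number of flags with mean $s'hb_a$.

Let $V_a$ be the mass of the component of $a$. Let $W$ be the total mass of the flagged components, and let $\rho=\mathbb EW$. The connection probability is at most
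$$\mathbb EW^2+\sum_ab_a\,\mathbb E\left[V_ae^{-s'hV_a}\right]\le\rho^2+\operatorname{Var}W+\frac1{s'h}.$$
The Poisson Poincaré inequality (Last & Penrose, 2017) bounds the variance of a function of independent Poisson variables by the sum, over the variables, of the mean times the expected squared effect of adding one. An added edge or flag changes $W$ only by the mass of an unflagged component that it touches. Therefore
$$\operatorname{Var}W\le s'(1+h)\sum_ab_a\,\mathbb E\left[V_a^2e^{-s'hV_a}\right]\le\frac2{s'h^2}=o(1).$$

It remains to bound $\rho$. Let $W_a\le W$ be the flagged mass after deleting group $a$. The component of $a$ is unflagged with probability
$$\mathbb Ee^{-s'b_a(h+W_a)}\ge e^{-2ub_a},\qquad u=s'(\rho+h)/2,$$
by Jensen's inequality. Since $1-e^{-2x}\le2x/(1+x)$,
$$\frac\rho2\le\sum_ab_a\frac{ub_a}{1+ub_a}\le\Psi(u)+\frac ru.$$
For the last step, each summand lies in $[b_a-1/u,\,b_a]$, so merging the first $r-1$ masses adds at most $(r-1)/u$. Rounding and the groups of two add at most $1/s'\le1/u$ once $n$ is large.

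If $\rho\ge\sqrt h$, then $x=\rho/2-r/u$ satisfies $x\le\Psi(u)$ and $u=(1+o(1))sx$. Lemma 1 gives $\rho\le2q_*+o(1)$. The same bound is trivial if $\rho<\sqrt h$. ∎

Theorem 4 is proved in Appendix B.

## 5. Examples

We evaluate (1) in two cases, with $r=2$.

**A single $k$.** Suppose that only the projection error at one $k$ is specified. Then $\beta_j=\gamma_k/k$ for $j\le k$, and
$$q_*=\gamma_k\left(1-\frac{k}{s\gamma_k^2}\right)_+.$$
By Theorem 3, no guarantee based on the pair $(k,\gamma_k)$ alone can beat the trivial estimate when $s\gamma_k^2\le k$.

**A slowly decaying projection error.** Let $\gamma_k=\sqrt{k/d}$ and $s=\alpha d$, with $\alpha$ fixed and $d\to\infty$. Then $s\gamma_k^2/k=\alpha$ for every $k$. So when $\alpha\le1$, no single $k$ yields a nontrivial guarantee. For the whole profile, equation (1) converges to
$$1=\int_0^1\frac{\alpha/(4x)}{1+\alpha q/(2\sqrt x)}\,dx=\frac\alpha2\ln\left(1+\frac2{\alpha q}\right),$$
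and hence
$$q_*\to\frac{2/\alpha}{e^{2/\alpha}-1}.$$
The limit is about $0.31$ at $\alpha=1$, and it is positive for every $\alpha>0$. The whole spectrum thus beats chance with an arbitrarily small fraction of the constraints that the best single $k$ requires.

## 6. Conclusions

The number of constraints needed for semi-supervised clustering is determined by the whole curve of projection errors, through the slopes of its concave majorant. An average of several spectral projections, selected on held-out constraints, attains the two-cluster threshold on every data matrix. Its accuracy is within a factor of two of optimal, and is asymptotically optimal for weak features.

The exponent of the running time grows rapidly as $\epsilon\to0$, so the algorithm is not yet practical. Finding a fast version, treating three or more unequal clusters, and closing the factor of two for strong features remain open.

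## A. Proof of Theorem 5

Constants $C$ depend only on $q$, $r$ and $\theta$.

**Expansion.** Put $M=K^{1/2}\Pi K^{1/2}$ and $\xi_t=K^{1/2}(A_t-\Pi)K^{1/2}$. Expanding the products gives
$$U=\sum_{j=0}^\ell\frac1{(m)_j}\sum_{t_1,\dots,t_j\text{ distinct}}K^{1/2}\,T_j(\xi_{t_1},\dots,\xi_{t_j})\,K^{1/2},$$
where
$$T_j(\xi_1,\dots,\xi_j)=\sum_hf_h\sum_{a_0+\dots+a_j=h-j}M^{a_0}\xi_1M^{a_1}\cdots\xi_jM^{a_j}.$$
Terms with different index sets are orthogonal. With $\langle T,T'\rangle_K=\operatorname{tr}(T^\top KT'K)$, we obtain
$$\mathbb E\|U\|_F^2=\sum_j\frac1{(m)_j}\sum_{\pi\in\mathfrak S_j}\mathbb E\left\langle T_j(\xi_1,\dots,\xi_j),\,T_j(\xi_{\pi(1)},\dots,\xi_{\pi(j)})\right\rangle_K.\tag{7}$$

The inner sum is $1/j!$ times the expected squared norm of the symmetrized $T_j$. That squared norm is a nonnegative quadratic form in each $\xi_t$, so its expectation increases with the covariance of $\xi_t$. By (2), we may therefore assume
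$$\mathbb E\,\xi_{ab}\xi_{a'b'}=\frac ms\left(K_{aa'}K_{bb'}+K_{ab'}K_{ba'}\right).\tag{8}$$
Also, $(m)_j=(1-o(1))m^j$ uniformly in $j\le\ell$.

**Coefficients.** Write $M=\sum_{c\ge1}\lambda_cp_c$ with orthogonal rank-one projections $p_c$, and put $p_0=I$. Then $T_j$ is a linear combination of the *words* $p_{c_0}\xi_1p_{c_1}\cdots\xi_jp_{c_j}$. Call each $c_i\ne0$ a *mark*. Summing geometric series shows that the coefficient of a word is
$$\phi(\mathbf c)=\frac1{2\pi\mathrm i}\oint\frac{f(z)}{z^{j+1}}\prod_{i:\,c_i\ne0}\frac{\lambda_{c_i}}{z-\lambda_{c_i}}\,dz,$$
for any contour enclosing $0$ and the $\lambda_c$.

Take the boundary of the union of the disc $|z|\le\tau_1$ and the ellipse with foci $\pm1$ whose semi-axes sum to $1+1/\ell$. By Bernstein's inequality, $|f|$ is at most $(1+1/\ell)^\ell\max_{[-1,1]}|f|$ on this ellipse. On the contour we thus have $|f|\le C$, $|z|\ge\tau_1$ and $|z-\lambda_c|\ge1/(4\ell^2)$. Together with (5), this gives
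$$|\phi(\mathbf c)|\le C\tau_1^{-j}(4\ell^2)^{\#\text{marks}},\qquad|\phi(\mathbf 0)|=|f_j|\le\tau_1^{-j}/m.\tag{9}$$
For a word with a single mark $c$,
$$\phi(\mathbf c)=\lambda_c^{-j}\Big(f(\lambda_c)-\sum_{h\le j}f_h\lambda_c^h\Big)=\lambda_c^{-j-1}+o(1)\,\tau_1^{-j}.\tag{10}$$

**Diagrams.** Let $j\ge1$. A *diagram* consists of two words, a permutation $\pi$, and a choice of one of the two terms of (8) for each $\xi_t$. We call these choices direct and reversed.

Each occurrence of $\xi_t$ has a left and a right index. Neighboring factors of a word are joined by an *inner gap*, which carries some $p_c$. The two left ends of the words are joined by an *outer gap*, which carries some $p_cKp_{c'}$, and so are the two right ends. Formula (8) joins each index of the first word to an index of the second through a factor $K$. These connections form disjoint loops. The diagram contributes $(1+o(1))s^{-j}\phi(\mathbf c)\phi(\mathbf c')$ times the product of the traces around its loops.

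Give inner gaps weight $1/2$ and outer gaps weight $1$, for a total weight of $j+1$. Along a loop, gaps alternate with connections from (8). Each such connection and each outer gap switches words, so a loop has an even number of inner gaps. Its weight $\omega$ is therefore a positive integer.

An unmarked loop has trace $\operatorname{tr}K^{2\omega}\le sv\le s\tau^2$. A marked loop has trace at most 1 in absolute value. Define the *excess*
$$e=j+1-\#\{\text{unmarked loops}\}=\sum_{\text{unmarked}}(\omega-1)+\sum_{\text{marked}}\omega.$$
There are at most $2e$ marks. By (9) and $\tau<\tau_1$, the diagram contributes at most $C(4\ell^2)^{2e}(s\tau^2)^{1-e}$ in absolute value.

**Counting.** Call a loop *tight* if it is unmarked and has weight 1. The other loops have total weight at most $2e$. A tight loop with inner gaps has one from each word. It forces two neighbors in the first word to be neighbors in the second, either in the same order and both direct, or in the opposite order and both reversed.

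Cut the first word at its inner gaps that are not in tight loops. Both words have equally many such gaps, so there are at most $2e$ cuts. The diagram is determined by the cuts, the order and orientation of the resulting blocks, and the marks. Hence there are at most $(C\ell)^{C(e+1)}$ diagrams of excess $e$.

Since $s\tau^2\ge m/C$ and $\ell=O(\log m)$, the diagrams with $e\ge2$ contribute $o(1)$ in total. So do those with $e\le1$ and an unmarked word. Indeed, each unmarked word supplies a factor $1/m$ by (9), and $e=0$ requires both words to be unmarked.

**The leading term.** In the remaining diagrams, $e=1$ and both words are marked. So every loop has weight 1, and exactly one loop is marked. Starting from the left outer gap, induction shows that $\pi$ is the identity and that all choices are direct. Each word then has one mark, say $c$ and $c'$, and the two marks occupy the same one of the $j+1$ positions.

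The $j$ unmarked loops each have trace $sv$. The marked loop has trace $\operatorname{tr}(p_cKp_{c'}K)=G_{cc'}^2/(\lambda_c\lambda_{c'})$. The term $j=0$ of (7) has the same form. By (10), and since $v/\tau_1^2$ is bounded away from 1,
$$\mathbb E\|U\|_F^2\le\sum_{c,c'}G_{cc'}^2\sum_{j\ge0}\frac{(j+1)v^j}{(\lambda_c\lambda_{c'})^{j+2}}+o(1)=\sum_{c,c'}\frac{G_{cc'}^2}{(\lambda_c\lambda_{c'}-v)^2}+o(1).$$

For $W_h$, apply the same expansion to the polynomial $x^h$. Every coefficient $\phi$ is then at most $2^h$, and the same count gives $\mathbb E\|W_h\|_F^2\le4^\ell m(C\ell)^C=m^{O(1)}$. ∎

## B. Proof of Theorem 4

**The instance.** Fix $\delta\in(0,1/4]$. Choose a symmetric law on some interval $[-B,B]$, with variance 1, such that
$$\mathbb E\left(\mathbb E[\zeta\mid\sqrt u\,\zeta+g]\right)^2\le\frac u{1+u}+\delta^2\quad\text{for all }u\ge0,\tag{11}$$
where $g$ is standard normal. A rescaled truncated Gaussian works. As the truncation is removed, the left side converges to $u/(1+u)$ by dominated convergence. The convergence is uniform because the left side is nondecreasing in $u$ and at most 1.

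Put $\gamma_*=\delta/(2B^2)$. Let the $\zeta_j$ be independent, uniform signs for $j\le\sqrt m$ and drawn from the above law for $j>\sqrt m$. Divide the objects into groups of masses $b_j=\beta_j/\bar\gamma$, omitting zeros. Let $z_j$ be the normalized indicator of group $j$, and complete the system arbitrarily. Give the objects of group $j$ independent $\pm1$ labels with mean $\mu_j=\sqrt{(1+\delta)\bar\gamma}\,\zeta_j$. Put $x_j=\sqrt{b_j}\mu_j$, so that $\mu_j^2\le\delta$ and $\|x\|^2\le\delta$.

Let $n\to\infty$ with $m$ and the profile fixed. The coefficient of the normalized label vector on $z_j$ tends to $x_j$. All partial sums of $(1+\delta)\zeta_j^2-1$ are positive with probability $1-o(1)$. This is because the first $\lfloor\sqrt m\rfloor$ terms equal $\delta$, and the rest are i.i.d. with positive mean. Summation by parts then gives $\sum_{j\le k}x_j^2>\sum_{j\le k}\beta_j$ for all $k$, so **A2** holds with probability $1-o(1)$. The exceptional event is negligible, since estimates may be clipped to $[0,1]$.

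In the same limit, no object occurs twice among the constraints. Each constraint picks groups $a,a'$ with probability $b_ab_{a'}$, and its answer has mean $\theta\mu_a\mu_{a'}$. The Bayes error is
$$1-\mathbb E\left\|\mathbb E[xx^\top\mid\text{constraints}]\right\|_F^2.$$

**Reduction to Gaussian noise.** Fix a prior and a bounded function of $x$, and let $Q$ be the matrix of its covariances with the entries of $xx^\top$. By (6), one constraint has gain at most $\theta^2\|Q\|_F^2/(1-\delta^2)$.

Now observe $Y=\sqrt\lambda\,xx^\top+\Xi$, where $\Xi$ has independent standard normal entries and $\lambda=(1+\delta)\theta^2$. Regression on $\langle Q,Y\rangle$ shows that the gain is at least $\lambda\|Q\|_F^2/(1+\lambda\delta^2)$, which is at least the previous bound. By Lemma 2, we may replace all $m$ constraints by such observations. Their normalized sum is sufficient, and has the form
$$Y_\sigma=\sqrt{\sigma/2}\,xx^\top+\Xi\qquad\text{with }\sigma=s_1:=(1+\delta)s.$$

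**The Gaussian problem.** We use the following form of the I-MMSE relation (Guo et al., 2005). Let $\xi$ be a bounded random vector and $g$ a standard normal vector. The relative entropy of $\sqrt u\,\xi+g$ with respect to $g$ is convex in $u$, with derivative $\frac12\mathbb E\|\mathbb E[\xi\mid\sqrt u\,\xi+g]\|^2$.

Let $\psi(u)$ be this relative entropy for $\xi=x$, and let $F(\sigma)$ be the one for $Y_\sigma$. We must bound $4F'(s_1)=\mathbb E\|\mathbb E[xx^\top\mid Y_{s_1}]\|_F^2$. We claim that, for $s\le\sigma\le2s$,
$$F(\sigma)=\max_{u\ge0}\left[\psi(u)-\frac{u^2}{4\sigma}\right]+o(s).\tag{12}$$
The argument follows Krzakala et al. (2016) and El Alaoui & Krzakala (2018). We include it because our coordinates are not identically distributed.

For the lower bound, fix $p\ge0$. Observe both $Y_{t\sigma}$ and $\sqrt{(1-t)\sigma p}\,x+g$, for $t\in[0,1]$. The joint relative entropy moves from $\psi(\sigma p)$ to $F(\sigma)$. Its derivative is
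$$\frac\sigma4\,\mathbb E\|\mathbb E[xx^\top\mid\cdot\,]\|_F^2-\frac{\sigma p}2\,\mathbb E\|\mathbb E[x\mid\cdot\,]\|^2\ge-\frac{\sigma p^2}4,$$
since $\|\mathbb E[xx^\top\mid\cdot\,]\|_F\ge\|\mathbb E[x\mid\cdot\,]\|^2$.

For the upper bound, let $y$ be an independent copy of $x$. Then $F(\sigma)=\mathbb E\log\mathbb E_ye^{H(y)}$, where
$$H(y)=\sqrt{\sigma/2}\,y^\top\Xi y-\frac\sigma4\|y\|^4+\frac\sigma2(x^\top y)^2.$$
Fix $\eta>0$. For $p\in\eta\mathbb Z\cap[0,1]$, let $Z_p$ be the part of $\mathbb E_ye^{H(y)}$ where $|x^\top y-p|\le\eta$, discarding parts of probability zero. By symmetry, $\mathbb E_ye^{H(y)}\le2\sum_pZ_p$.

In $Z_p$, replace the first two terms of $H$ by
$$\sqrt{t\sigma/2}\,y^\top\Xi y-\frac{t\sigma}4\|y\|^4+\sqrt{(1-t)\sigma p}\,g^\top y-\frac{(1-t)\sigma p}2\|y\|^2.$$
By Gaussian integration by parts, the $t$-derivative of $\mathbb E_{\Xi,g}\log Z_p$ is an average of $\frac\sigma4(2p\,y^\top y'-(y^\top y')^2)$ over pairs $y,y'$. It is therefore at most $\sigma p^2/4$. On the part defining $Z_p$, we also have $(x^\top y)^2\le2p\,x^\top y-p^2+\eta^2$. Hence
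$$\mathbb E_\Xi\log Z_p\le\psi_x(\sigma p)-\frac{\sigma p^2}4+\frac{\sigma\eta^2}2,$$
where
$$\psi_x(u)=\mathbb E_g\log\mathbb E_y\,e^{\sqrt u\,g^\top y+u\,x^\top y-u\|y\|^2/2},\qquad \mathbb E\psi_x=\psi.$$

Given $x$, the function $\log Z_p$ is $\sqrt\sigma$-Lipschitz in $\Xi$, so its variance is at most $\sigma$. The quantity $\psi_x(\sigma p)$ is a sum of even functions of the independent $x_j$. The terms with $j\le\sqrt m$ are constant. The others have oscillation $O(s\beta_j)$, with $\beta_j\le m^{-1/2}$. So the variance of $\psi_x(\sigma p)$ is $o(s^2)$. The maximum over the finitely many $p$ therefore commutes with both expectations up to $o(s)$. Letting $\eta\to0$ proves (12).

**Conclusion.** Put $s_2=(1+\delta)s_1$, and let $u=s_2p$ attain the maximum in (12) for $\sigma=s_2$. By convexity, and by using the same $u$ at $s_1$,
$$4F'(s_1)\le4\,\frac{F(s_2)-F(s_1)}{s_2-s_1}\le(1+\delta)p^2+o(1).$$
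Suppose $p\ge\delta\bar\gamma$. Stationarity and (11) give
$$p=2\psi'(u)\le(1+\delta)\left[\Psi((1+\delta)u)+\delta^2\bar\gamma+\frac{\sqrt m}u\right],$$
where the last term accounts for the coordinates $j\le\sqrt m$. For large $m$, this implies $(1-3\delta)p\le\Psi((1+\delta)^3sp)$. Lemma 1 and $q_*\le\bar\gamma$ then give $p\le q_*+O(\delta)\bar\gamma$, with an absolute constant. The same bound is trivial if $p<\delta\bar\gamma$. Choosing $\delta$ small in terms of $\epsilon$ completes the proof. ∎
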